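\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Which Box? Information, Qualification, and the Limits of Statistical Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The debate over ``Ban the Box'' compares two information policies: employers either see an applicant's group or do not. This article considers every way of labeling applicants, in the standard model in which workers make a hidden binary investment and then take a common noisy test. For any test, any bounded distribution of investment costs, and posted or flexible wages, I characterize the distributions of treatment that labels can produce. Among policies under which workers know their labels, one explicit policy has an equilibrium that simultaneously maximizes qualification, output, profit, and total surplus. It requires a regulator who observes costs, and it pools each investor with just enough non-investors. When wages are proportional to the probability of being qualified, confidential labels cannot improve on it. I also characterize exactly which distributions of costs, investments, and beliefs can be approximately guaranteed in \emph{every} equilibrium by finite policies, allowing a vanishing perturbation of costs. In this sense the article identifies when information policy can eliminate self-fulfilling stereotypes.
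\end{abstract}

\section{Introduction}

Employers judge applicants partly by the categories to which they belong, and applicants decide whether to acquire skills in anticipation of that judgment. The categories are themselves a matter of policy. Law determines which records are sealed, which questions may be asked, and which scores may be computed.

\cite{PP} show that this choice need not set workers against employers. In a model with two groups, two cost levels, and a test with three outcomes, concealing group membership can benefit both sides. It can also harm both. Their analysis leaves a larger question open. Of all the things that an employer might be allowed to know about an applicant, what \emph{should} it know, and how much can be achieved by controlling this?

This article answers that question for binary qualification and an arbitrary test that is common to all workers. There are two main conclusions. First, among policies under which workers know their own labels, there is no trade-off between skill, output, profit, and efficiency. A single policy, which I call the \textbf{ladder}, has an equilibrium that maximizes all four. Second, the outcomes that a regulator can approximately secure in all equilibria, given a vanishing budget for altering costs, are exactly those that satisfy one family of inequalities. The upper bounds hold whatever data the regulator has. Attaining them requires data on workers' costs.

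\subsection{Information, Reputation, and Incentives}

A worker's incentive to invest depends on the reputation of her category. If that reputation is very poor, even a good test result is discounted. If it is very good, even a bad result is forgiven. Workers who do not invest therefore perform a service: their presence gives the employer a reason to take the test seriously. They are also in limited supply. The ladder uses as few of them as possible for each worker who does invest.

\section{Redesigning the Box}

Ban the Box (BTB) laws delay or prohibit questions about criminal history. Many other policies lie between asking and not asking. Records can be sealed for some offenses only, certificates can be issued to selected applicants, and an intermediary can replace a detailed history with a coarse score.

\subsection{Labels and Statistical Discrimination}

Each of these policies gives the employer a \textbf{label} for the applicant. A ban does so too if the employer turns to a proxy such as race, as the evidence suggests it may \citep{AS,DH}. I therefore allow labels to be related to workers' costs in any way at all.

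One distinction matters throughout. An applicant ordinarily knows whether she has checked a box, but she may not know what a screening firm has reported about her. I call a policy \textbf{open} if each worker knows her own label, and \textbf{confidential} otherwise.

\section{The Model in Brief}

As in \cite{CL}, workers choose whether to become qualified, the employer observes a noisy test, and the employer cannot commit to how it will use the result. The principal results are as follows.
\begin{enumerate}
\item Two stochastic dominance conditions describe every attainable distribution of treatment. They are first-order conditions for open policies and second-order conditions for arbitrary policies (Theorem \ref{T:limits}).
\item Among all equilibria of all open policies, the ladder
\begin{enumerate}
\item maximizes qualification, output, profit, and surplus at once (Theorem \ref{T:ladder}), and
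\item can be approximated to order $1/n$ with $n$ labels (Proposition \ref{P:finite}).
\end{enumerate}
With linear flexible wages it maximizes these four criteria among confidential policies as well (Proposition \ref{P:linear}).
\item A distribution of costs, qualifications, and beliefs can be guaranteed, in the approximate sense of Section \ref{S:guarantee}, if and only if it comes from a plan that maximizes its own potential function (Theorem \ref{T:guarantee}).
\end{enumerate}

\subsection{Related Models}

The theory of statistical discrimination begins with \cite{Phelps} and \cite{Arrow}; \cite{Onuchic} surveys recent work. \cite{LS}, \cite{Norman}, \cite{TY}, and \cite{PP} compare outcomes in which identity is used with outcomes in which it is not. \cite{Fang} shows that an intrinsically irrelevant activity can improve incentives by sorting workers. The present article optimizes over all classifications.

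The question is modeled on the one that \cite{BBM} ask about price discrimination, and I use the obedience approach of \cite{BM}. Here the employer's beliefs concern a choice that responds to the classification, so even their mean is endogenous. The open problem is a form of nonlinear persuasion, for which \cite{KCW} establish the optimality of pooling states in pairs. The closest applications are \cite{Ichihashi}, who finds that partial information about the returns to crime minimizes crime when police cannot commit, and \cite{BV}, who jointly design school composition and grading to encourage effort. The idea that pooling supports incentives is present in both. What is added here is a single classification that is optimal for a whole class of objectives, for an arbitrary fixed test.

Theorem \ref{T:guarantee} is closest to \cite{MOT}, who characterize full implementation by information design in binary-action supermodular games and obtain a coalitional condition for potential games. \cite{KST} obtain full implementation in nonatomic games with a strictly concave potential. The labor market generally has neither property, because incentives first rise and then fall with reputation. My proof borrows several ideas. Necessity follows the logic of \cite{Ui}. The construction is a chain of overlapping signals in the tradition of \cite{Rubinstein}. The analysis of the chain adapts the shift argument used for coupled recursions by \cite{Yedla}, and is related to the selection of potential maximizers without complementarities in \cite{HS}.

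\section{A Moral Hazard Model}

\paragraph{The Workers.} There is a unit mass of workers. Each knows her cost $c$ and chooses whether to become qualified ($q=1$), at cost $c$, or not ($q=0$). Costs have a distribution $F$ with bounded support. Atoms and negative costs are allowed. Let $c_u=\inf\{c:F(c)\ge u\}$ be the cost of the worker of \textbf{rank} $u\in(0,1)$, with ties in rank broken by lottery. A worker's payoff is her wage less $cq$.

\paragraph{The Test.} The test result $\theta$ has distribution $P_q$, which depends only on $q$. Let $f_q$ be the density of $P_q$ with respect to $\nu=P_0+P_1$, so that $f_0+f_1=1$. An employer with prior $p$ has posterior
\[
\mu(p,\theta)=\frac{pf_1(\theta)}{pf_1(\theta)+(1-p)f_0(\theta)}.
\]
This is extended by continuity to $p\in\{0,1\}$, so conclusive results are always believed.

\paragraph{The Employer.} I consider two kinds of market.
\begin{itemize}
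\item With a \textbf{posted wage} $w\in(0,B)$, a hired worker produces $Bq$ and receives $w$. The employer hires if $\mu>w/B$, rejects if $\mu<w/B$, and may randomize at equality. This is the market of \cite{PP}.
\item With \textbf{flexible wages}, a worker with posterior $\mu$ produces $\Phi(\mu)$ in expectation and is paid $\alpha\Phi(\mu)$, where $\alpha\in(0,1]$. The function $\Phi$ is continuous, convex, and nondecreasing, with $\Phi(0)=0$. Convexity allows for assignment to tasks. Wages are \textbf{linear} if $\Phi(\mu)=B\mu$ and \textbf{competitive} if $\alpha=1$.
\end{itemize}

\paragraph{Standing.} The treatment of a category of workers can be summarized by one number $a\in[0,1]$, its \textbf{standing}. Standing records the employer's prior $\pi(a)$, called the category's \textbf{reputation}, together with the way the employer breaks ties. Let $u_q(a)$ be the expected wage of a member who chooses $q$. When the reputation is accurate, write profit and output per member as $\pi(a)v(a)$ and $\pi(a)y(a)$.

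\begin{assumption}\label{A:market}
The functions $\pi,u_0,u_1,v,y$ are nonnegative, bounded, and nondecreasing, and $y\ge u_1$. The first three are continuous. Also $\pi(0)=0$, $\pi(1)=1$, and $\pi(a)>0$ for $a>0$.
\end{assumption}

The \textbf{incentive} to become qualified is $\beta(a)=u_1(a)-u_0(a)$.

\begin{lemma}\label{L:market}
For every test, both markets satisfy Assumption \ref{A:market}. With a posted wage or linear flexible wages, $\beta$ is quasiconcave.
\end{lemma}

All proofs are in Appendix \ref{S:proofs}. Except where a particular market is named, the results use only Assumption \ref{A:market}. Fix a compact interval $C$ whose interior contains the support of $F$ and the range of $\beta$.

\paragraph{Sequence of Play.} A \textbf{policy} specifies, for each cost, a joint distribution of a label $s$ and a message $t$ in standard Borel spaces. It is open if $t$ reveals $s$, and \textbf{finite} if $s$ and $t$ take finitely many values.
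\begin{enumerate}
\item The policy is announced and $(c,s,t)$ is drawn.
\item The worker observes $(c,t)$ and chooses $q$, possibly at random.
\item The employer observes $(s,\theta)$ and responds as described above.
\end{enumerate}
The usual box is the open policy whose label is the worker's group. A \textbf{total ban} has a constant label, and \textbf{full information} has $s=t=c$.

\subsection{Equilibrium Analysis}

An \textbf{equilibrium} is a strategy $\chi(c,t)=\Pr[q=1\mid c,t]$ and a standing $a=a(s)$ for each label such that, almost surely,
\[
\pi(a)=\Pr[q=1\mid s]\qquad\text{and}\qquad(2q-1)\bigl(\E[\beta(a)\mid c,t]-c\bigr)\ge0 .
\]
Its \textbf{outcome} is the distribution of $(c,q,a)$.

\begin{lemma}\label{L:direct}
A distribution of $(c,q,a)$ with $c\sim F$ is an equilibrium outcome of some policy if and only if, almost surely,
\begin{align}
\Pr[q=1\mid a]&=\pi(a),\label{E:bayes}\\
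(2q-1)\bigl(\E[\beta(a)\mid c,q]-c\bigr)&\ge0.\label{E:secret}
\end{align}
It is an equilibrium outcome of an open policy if and only if it satisfies \eqref{E:bayes} and
\begin{equation}
(2q-1)\bigl(\beta(a)-c\bigr)\ge0.\label{E:open}
\end{equation}
\end{lemma}

\section{Market Heterogeneity: Arbitrary Categories}

If qualification were fixed, any distribution of reputations with the correct mean could be produced by some label. Here the labels must also induce the behavior that they describe. The qualified must face incentives that are large enough for the cheapest workers, and the unqualified must face incentives that are small enough for the rest. The first theorem shows that there are no other restrictions.

For a distribution $\tau$ of standings, let $m=\int\pi\,d\tau$, and consider the inequalities
\begin{align}
\int\pi(a)\,\psi(\beta(a))\,d\tau(a)&\ \ge\ \int_0^m\psi(c_u)\,du,\label{E:Q}\\
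\int(1-\pi(a))\,\psi(\beta(a))\,d\tau(a)&\ \le\ \int_m^1\psi(c_u)\,du.\label{E:U}
\end{align}

\begin{theorem}\label{T:limits}
A distribution $\tau$ of standings arises in an equilibrium
\begin{enumerate}
\item of an open policy if and only if \eqref{E:Q} and \eqref{E:U} hold for all nondecreasing $\psi$;
\item of some policy if and only if \eqref{E:Q} holds for all nondecreasing convex $\psi$ and \eqref{E:U} holds for all nondecreasing concave $\psi$.
\end{enumerate}
In either case, $\tau$ can be attained with exactly the workers of rank below $m$ becoming qualified.
\end{theorem}

Profit, output, and the wage bill are linear in $\tau$, and the least cost of attaining $\tau$ is $\int_0^m c_u\,du$. The theorem therefore determines the frontier between profit and aggregate worker welfare.

\section{Designing the Box}

Let
\[
A(c)=\max\{a:\beta(a)\ge c\},\qquad r(c)=\pi(A(c)),
\]
with $A(c)=0$ if the set is empty. Thus $r(c)$ is the best reputation at which a worker with cost $c$ is willing to invest. Both functions are nonincreasing.

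A category with reputation $r(c)$ contains $1/r(c)$ workers for each one who is qualified. The population has mass one, which suggests defining
\begin{equation}\label{E:mstar}
m^*=\max\Bigl\{m\in[0,1]:\ \int_0^m\frac{du}{r(c_u)}\le1\Bigr\},\qquad\text{where }1/0=\infty.
\end{equation}

\paragraph{The Ladder.} There is one label, or \textbf{rung}, for each $u<m^*$. Rung $u$ has standing $A(c_u)$ and contains the worker of rank $u$, who becomes qualified. Workers of rank above $m^*$ remain unqualified and are assigned by lottery, with mass $(1/r(c_u)-1)\,du$ going to the rungs in $du$. Any who are left over receive a residual label with standing $0$. Everyone is told her label.

\paragraph{Objectives.} A \textbf{monotone criterion} is a quantity $\E[q\,h(a,c)]$, where the bounded Borel function $h$ on $[0,1]\times C$ is nondecreasing in $a$, nonincreasing in $c$, and nonnegative whenever $c\le\beta(a)$. By \eqref{E:bayes}, each entry of Table \ref{Tab:criteria} is one.

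\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
\textsc{Criterion}&$h(a,c)$\\\hline
Qualification rate&$1$\\
Output&$y(a)$\\
Employer's profit&$v(a)$\\
Total surplus&$y(a)-c$\\
Mass of qualified workers with standing at least $a_0$&$\mathbf 1\{a\ge a_0\}$\\\hline
\end{tabular}
\caption{Some Monotone Criteria\label{Tab:criteria}}
\end{table}

\begin{theorem}\label{T:ladder}
The ladder is an equilibrium outcome of an open policy, and it has the following properties.
\begin{enumerate}
\item It maximizes every monotone criterion over all equilibria of all open policies. The maximum is $\int_0^{m^*}h(A(c_u),c_u)\,du$.
\item Each of its categories has the highest equilibrium standing possible for that category.
\item Almost every worker is at least as well off as in any equilibrium under full information. No positive mass of workers can all gain strictly by forming a separate open category.
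\end{enumerate}
\end{theorem}

The proof of the first part rests on one inequality. In any equilibrium of any open policy,
\begin{equation}\label{E:budget}
\E\Bigl[\frac{q}{r(c)}\Bigr]\le1,
\end{equation}
where the ratio is zero if $q=0$. This is a budget constraint in which a qualified worker has price $1/r(c)$. Low-cost workers have the lowest price. They can also be given the highest standing, at which they yield the most output and profit. Every monotone criterion therefore buys the same workers in the same order.

Both sides of the market weakly prefer a higher standing. The second part thus says that the ladder respects the selection of Pareto efficient equilibria used by \cite{PP}. The third says that it survives voluntary disclosure, even by coalitions.

\subsection{Situations in Which Both Familiar Policies Fall Short}

\begin{proposition}\label{P:extremes}
\mbox{}
\begin{enumerate}
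\item Every equilibrium under full information has qualification rate below $m^*$, unless there is a number $\rho<1$ with $r(c)\in\{\rho,1\}$ almost surely.
\item Suppose that $F$ is continuous and $\pi$ is strictly increasing. An equilibrium under a total ban has qualification rate below $m^*$, unless that rate already equals the ceiling $F(\max\beta)$.
\end{enumerate}
\end{proposition}

For example, let wages be linear and competitive with $B=1$, and let costs be uniform on $[0,1]$. Suppose that the test certifies half of the qualified and gives everyone else one common result. Then $\pi(a)=a$, $\beta(a)=(1-a)/(2-a)$, and $r(c)=(1-2c)/(1-c)$ for $0\le c\le1/2$. Full information yields qualification rate $1-\ln2\approx0.307$, and a total ban yields $(3-\sqrt5)/2\approx0.382$. The ladder yields the solution of $m/2-\ln(1-2m)/4=1$, which is $m^*\approx0.476$. The ceiling is $0.5$.

The gains do not require exact knowledge of costs or infinitely many labels.

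\begin{proposition}\label{P:finite}
Suppose that the regulator knows only which of $n$ equal intervals contains each worker's rank. Some open policy with at most $n$ labels has an equilibrium that comes within $2\sup|h|/n$ of the ladder on every monotone criterion.
\end{proposition}

\subsection{Situations in Which Confidentiality Has No Value}

A confidential policy needs to motivate a worker only on average across the labels that she might receive. With linear wages this extra freedom is useless, whatever the test.

\begin{proposition}\label{P:linear}
With linear flexible wages, \eqref{E:budget} holds in every equilibrium of every policy. The ladder therefore maximizes qualification, output, profit, and total surplus over all policies, open or confidential.
\end{proposition}

\subsection{The Ladder With a Positively Informative Test}\label{S:PP}

In \cite{PP} the wage is posted. A fraction $\bar p$ of workers have cost $c_L\in(0,w)$ and the rest have cost above $w$. The test reveals choice $q$ with probability $\phi_q\in(0,1)$ and is otherwise inconclusive. The employer is indifferent after an inconclusive result at the reputation
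\[
p_E^*=\frac{w(1-\phi_0)}{w(1-\phi_0)+(B-w)(1-\phi_1)}.
\]
The incentive is $w\phi_1$ at lower reputations and $w\phi_0$ at higher ones.

Suppose that $\phi_1>c_L/w>\phi_0$. Then $r(c_L)=p_E^*$ and $m^*=\min\{\bar p,p_E^*\}$. If $\bar p>p_E^*$, the ladder gives everyone the same standing and coincides with the equilibrium under a total ban. Patty and Penn show that the ban can Pareto dominate the box in this case. Theorem \ref{T:ladder} shows that it is then optimal among all open policies for every monotone criterion.

The same example shows that Proposition \ref{P:linear} fails with a posted wage. Choose $\eta\in(0,1)$ with $w[\eta\phi_0+(1-\eta)\phi_1]=c_L$. Confidentially give each low-cost worker reputation $1$ with probability $\eta$. Otherwise pool her with high-cost workers at reputation $p_E^*$, where the employer rejects inconclusive results. All low-cost workers can then be qualified if $\bar p\,[\eta+(1-\eta)/p_E^*]\le1$, and this holds for some $\bar p>p_E^*$.

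\section{The Box and Self-Fulfilling Stereotypes}\label{S:guarantee}

So far the regulator has been allowed to choose the equilibrium. The concern of \cite{CL} is that it cannot: a pessimistic employer may induce behavior that confirms its pessimism. I now ask what can be achieved in every equilibrium.

A \textbf{profile} is a joint distribution of cost, qualification, and reputation. It determines the qualification rate and, in both markets, profit. It determines the whole outcome when $\pi$ is strictly increasing, as it is with flexible wages.

A profile $\omega$ can be \textbf{guaranteed} if there are cost distributions $F_n$ on $C$ converging weakly to $F$, and a finite policy for each $F_n$, such that the profiles of every selection of equilibria converge weakly to $\omega$.\footnote{Finite policies always have equilibria, by Lemma \ref{L:potential} in the Appendix.} The perturbation represents a vanishing budget for training subsidies and fees.

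To describe these profiles, write the incentive as a function of reputation and integrate it:
\[
b(p)=\beta\bigl(\min\{a:\pi(a)=p\}\bigr),\qquad\Lambda(p)=\int_0^pb(x)\,dx.
\]
A \textbf{plan} is a joint distribution of a cost, an intended choice, and a label, $(c,q,s)$. Its profile is the distribution of $(c,q,\Pr[q=1\mid s])$. A \textbf{revision} is a measurable function $d(c,q)\in[0,1]$ that gives each worker a new probability of qualifying. Its \textbf{potential} is
\[
\Pi(d)=\E\bigl[\Lambda(\E[d\mid s])\bigr]-\E[c\,d].
\]
Write $\Pi(q)$ for the potential of the revision $d(c,q)=q$. The plan is \textbf{cohesive} if
\begin{equation}\label{E:cohesive}
\Pi(d)\le\Pi(q)\quad\text{for every revision }d.
\end{equation}
Equilibrium compares a worker's cost with her incentive at the planned reputation. Cohesion compares the costs of any set of workers with their incentives averaged over all the reputations passed through as those workers change their behavior.

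\begin{theorem}\label{T:guarantee}
A profile can be guaranteed if and only if it is the profile of a cohesive plan with $c\sim F$. If $F$ has a density and gives positive probability to both $\{c<\min\beta\}$ and $\{c>\max\beta\}$, then every such profile can be guaranteed with $F_n=F$, and so by information alone.
\end{theorem}

The policy that proves sufficiency is simple. Each worker is privately given a place in a long queue. The employer sees her planned label and a noisy report of her place. The front of the queue, a vanishing share of the population, is filled with workers for whom the planned choice is dominant. In equilibrium, no cohort can gain by copying a cohort ahead of it. Summed along the queue, these comparisons imply that in the limit potential is on average at least as high as at the front. Under a cohesive plan it cannot be higher anywhere, so a slight tilt in costs keeps nearly everyone to the plan. The argument does not require incentives to increase with reputation.

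The resulting limits can be expressed through the largest \emph{average} incentive,
\[
c^\dagger=\sup_{0<p\le1}\frac{\Lambda(p)}p .
\]

\begin{proposition}\label{P:threshold}
\mbox{}
\begin{enumerate}
\item Every profile that can be guaranteed satisfies $\E[cq]\le c^\dagger\,\E[q]$. If $c>c^\dagger$ almost surely, no positive qualification rate can be guaranteed.
\item Suppose that $\beta$ is quasiconcave. One can guarantee a profile in which all workers of rank below $\min\{m^*,\Pr[c<c^\dagger]\}$ are qualified and have their ladder reputations. If $\Pr[c<c^\dagger]\ge m^*$, the ladder's entire profile can be guaranteed.
\item If the support of $F$ lies strictly above $\beta(0)$, open policies cannot guarantee any positive qualification rate.
\end{enumerate}
\end{proposition}

With linear flexible wages and $\Pr[c<c^\dagger]\ge m^*$, Propositions \ref{P:linear} and \ref{P:threshold} give a complete answer. The greatest qualification, output, profit, and surplus available in any equilibrium of any policy can all be guaranteed together.

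\paragraph{Negatively Informative Tests.} Return to the model of Section \ref{S:PP}, now with $\phi_0>c_L/w>\phi_1$. This is the case in which Patty and Penn find that a functioning market and a collapsed market can both be equilibria. Here $r(c_L)=1$, $m^*=\bar p$, and
\[
c^\dagger=w\bigl[p_E^*\phi_1+(1-p_E^*)\phi_0\bigr].
\]
If $c_L<c^\dagger$, the qualification of all low-cost workers can be guaranteed, although open policies can guarantee none of it. If $c_L>c^\dagger$, no positive qualification rate can be guaranteed.

\section{Empirical Implications}

\paragraph{Workers.} Suppose that some trait, such as race, cannot be concealed. Theorem \ref{T:ladder} then applies within each racial group, and a separate ladder for each is optimal among open policies. The function $A$ does not depend on the cost distribution. Under these ladders, two qualified workers with the same cost therefore have the same standing whatever their race. The groups may still differ in who becomes qualified and in how the unqualified are treated.

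\paragraph{Employers.} With a posted wage, the strongest incentive that any hiring rule can provide is $w\Delta$, where $\Delta=\int(f_1-f_0)^+d\nu$. An employer whose prior is $w/B$ provides it voluntarily, since it hires when $f_1>f_0$ and rejects when $f_1<f_0$. Hence $r(c)\ge w/B$ for $c\le w\Delta$, and
\[
\min\{F(w\Delta),\,w/B\}\ \le\ m^*\ \le\ F(w\Delta).
\]
When $F(w\Delta)\le w/B$, so that few workers can be induced to invest, the ladder produces as much qualification as any hiring mandate at that wage could.

\section{Discussion, Extensions, and Conclusions}

The ladder is efficient among open policies, but it is not egalitarian. It allocates labels among the unqualified by lottery, and some workers may prefer a total ban. With competitive wages, total surplus equals aggregate worker welfare. In other markets, workers as a whole may prefer a different policy.

\paragraph{Extensions.} Three problems remain open.
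\begin{enumerate}
\item \textbf{Limited Data.} The upper bounds apply to every database, but a regulator with weak predictors of cost need not attain them.
\item \textbf{Richer Markets.} The proofs use binary qualification, a common test, and the absence of competition for a fixed number of jobs.
\item \textbf{The Best Guarantee.} When the ladder is not cohesive, Theorem \ref{T:guarantee} still describes everything that can be guaranteed, but I do not have a general closed form for the optimum.
\end{enumerate}

\paragraph{Concluding Thoughts.} Patty and Penn show that an employer's ignorance can stand in for commitment. The results here measure how far that substitution goes. Under open policies its limit is set by the test and by the supply of workers who do not invest. When equilibrium cannot be chosen, its limit is set by incentives averaged over reputations.

\appendix
\section{Proofs}\label{S:proofs}

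Two elementary facts are used repeatedly.

\medskip\noindent\textbf{Fact 1.} If $\E[q]=m$ and $\psi$ is nondecreasing, then
\[
\E[q\psi(c)]\ge\int_0^m\psi(c_u)\,du,\qquad\E[(1-q)\psi(c)]\le\int_m^1\psi(c_u)\,du.
\]
This follows from $\Pr[q=1,\ c\le x]\le\min\{m,F(x)\}$. The first inequality extends to $[0,\infty]$-valued $\psi$ by monotone convergence.

\medskip\noindent\textbf{Fact 2.} An open category with cost distribution $G$ has an equilibrium standing in $[0,a_1]$ if either $a_1=1$ or $G(\beta(a_1))<\pi(a_1)$.

Indeed, the set $\{a\le a_1:\pi(a)\le G(\beta(a))\}$ contains $0$ and is closed. Let $a$ be its maximum. Either $a=1$, or $a<a_1$ and the inequality fails just to the right of $a$. In both cases $G(\beta(a)-)\le\pi(a)\le G(\beta(a))$, which is the equilibrium condition.

\begin{proof}[\textbf{Proof of Lemma \ref{L:market}}]
\textsc{Posted wage.} Results with $f_0=0$ always lead to hiring, and results with $f_1=0$ never do. Any other result makes the employer indifferent at the prior
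\[
k(\theta)=\frac{wf_0}{wf_0+(B-w)f_1}\in(0,1).
\]
Let $Z(p)$ be the $\nu$-measure of these other results with $k\le p$. At prior $p$, the measure $z$ of such results that an optimal rule accepts can be anything in $[Z(p-),Z(p)]$. The pairs $(p,z)$ form the completed graph of $Z$. The map $a=(p+z)/(1+Z(1))$ is a bijection from this graph to $[0,1]$, under which $p=\pi(a)$ and $z$ are continuous and nondecreasing. Since $Z(0)=0$, we have $\pi(a)>0$ for $a>0$.

Results are accepted in increasing order of $k$, and $f_0,f_1\le1$ are constant on each level set of $k$. Thus $u_0$ and $u_1$ are nondecreasing Lipschitz functions of $z$. Moreover,
\[
y=\frac Bw\,u_1,\qquad v=\int\Bigl[(B-w)f_1-w\frac{1-\pi}{\pi}f_0\Bigr]^+d\nu,
\]
with $v(0)$ defined as a limit. Both are bounded and nondecreasing. Finally, $f_1-f_0$ has the sign of $w/B-k$. So $\beta$ is nondecreasing until $\pi$ reaches $w/B$, and nonincreasing afterward.

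\textsc{Flexible wages.} Take $\pi(a)=a$ and $u_q(a)=\alpha\int\Phi(\mu(a,\theta))f_q\,d\nu$. These are continuous and nondecreasing. The ratio $\Phi(\mu)/\mu$, defined at zero by its limit, is bounded and nondecreasing by convexity. Under accurate beliefs $\E[\Phi(\mu)]=\E[q\,\Phi(\mu)/\mu]$. Hence
\[
y=\int\frac{\Phi(\mu)}{\mu}f_1\,d\nu\ge u_1,\qquad v=(1-\alpha)y,
\]
and both are nondecreasing.

With linear wages, let $o=(1-a)/a$ be the odds against qualification, and let $g(o)=\beta(1/(1+o))$. For $o>0$,
\[
g(o)=\alpha B\int\frac{(f_1-f_0)f_1}{f_1+of_0}\,d\nu .
\]
Because $f_1+of_0\ge\min\{1,o\}$, we may differentiate under the integral to obtain
\begin{equation}\label{E:odds}
(1+o)^2g'(o)=\alpha B\int(f_0-f_1)f_0f_1\Bigl(\frac{1+o}{f_1+of_0}\Bigr)^2d\nu .
\end{equation}
The derivative of $(1+o)/(f_1+of_0)$ has the sign of $f_1-f_0$. So \eqref{E:odds} is nonincreasing in $o$. It follows that $g$, and hence $\beta$, is quasiconcave.
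\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{L:direct}}]
In equilibrium $a$ is a function of $s$, which gives \eqref{E:bayes}. Since $q$ is independent of $s$ given $(c,t)$, we have $\E[\beta(a)\mid c,t,q]=\E[\beta(a)\mid c,t]$. Conditioning the worker's inequality on $(c,q)$ gives \eqref{E:secret}. Under an open policy the worker knows $a$, which gives \eqref{E:open}.

Conversely, draw $(q,a)$ from its conditional distribution given $c$. Use the label $s=a$. Use the message $t=q$ in the general case and $t=(q,a)$ in the open case. The stated conditions say that following the recommendation is an equilibrium.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:limits}}]
By \eqref{E:bayes}, $\E[q]=m$, and the left sides of \eqref{E:Q} and \eqref{E:U} equal $\E[q\psi(\beta(a))]$ and $\E[(1-q)\psi(\beta(a))]$. Under \eqref{E:open}, for nondecreasing $\psi$,
\[
\E[q\psi(\beta(a))]\ge\E[q\psi(c)],\qquad\E[(1-q)\psi(\beta(a))]\le\E[(1-q)\psi(c)].
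\]
Under \eqref{E:secret}, Jensen's inequality gives the first of these for nondecreasing convex $\psi$ and the second for nondecreasing concave $\psi$. Fact 1 completes the proof of necessity.

For sufficiency I use the following coupling theorems for bounded real random variables $X$ and $Y$ \citep{Strassen,SS}. If $\E\psi(X)\ge\E\psi(Y)$ for all nondecreasing $\psi$, there is a coupling with $X\ge Y$. If this holds for all nondecreasing convex $\psi$, there is a coupling with $\E[X\mid Y]\ge Y$. By a change of signs, if $\E\psi(X)\le\E\psi(Y)$ for all nondecreasing concave $\psi$, there is a coupling with $\E[X\mid Y]\le Y$.

Draw $a$ from $\tau$ and set $q=1$ with probability $\pi(a)$. Conditional on $q=1$, couple $X=\beta(a)$ with a cost $Y$ whose rank is uniform on $(0,m)$, using \eqref{E:Q}. Conditional on $q=0$, couple it with a cost whose rank is uniform on $(m,1)$, using \eqref{E:U}. An event of probability zero is ignored. The resulting cost has distribution $F$, and \eqref{E:open} or \eqref{E:secret} holds as required. Apply Lemma \ref{L:direct}.
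\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:ladder}}]
The maximum in \eqref{E:mstar} exists by monotone convergence, and $r(c_u)>0$ for $u<m^*$. The definition of $A$ and the continuity of $\beta$ give
\begin{equation}\label{E:A}
r(c)>0\ \Rightarrow\ \beta(A(c))\ge c,\qquad r(c)<1\ \Rightarrow\ \beta(A(c))\le c.
\end{equation}

\textsc{Equilibrium.} The rungs have total mass $\int_0^{m^*}du/r(c_u)\le1$, so the assignment is feasible. The qualified share of rung $u$ is $r(c_u)$. By \eqref{E:A}, its qualified member is willing to invest. If it has unqualified members, then $r(c_u)<1$, so its incentive is at most $c_u$, which is at most their costs.

If the residual label has positive mass, then $r(c_u)=0$ for all $u>m^*$, since otherwise $m^*$ could be increased. For these workers $A(c_u)=0$, and \eqref{E:A} gives $\beta(0)\le c_u$. Thus \eqref{E:bayes} and \eqref{E:open} hold.

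\textsc{Part 1.} Take any equilibrium of an open policy, and let $m=\E[q]$. Almost surely on $\{q=1\}$ we have $\pi(a)>0$ by \eqref{E:bayes} and $a\le A(c)$ by \eqref{E:open}. With Fact 1,
\[
\int_0^m\frac{du}{r(c_u)}\le\E\Bigl[\frac q{r(c)}\Bigr]\le\E\Bigl[\frac q{\pi(a)}\Bigr]=\Pr[\pi(a)>0]\le1 .
\]
This proves \eqref{E:budget} and $m\le m^*$. The function $H(c)=h(A(c),c)$ is nonincreasing, and $H(c_u)\ge0$ for $u<m^*$ by \eqref{E:A}. Therefore
\[
\E[q\,h(a,c)]\le\E[qH(c)]\le\int_0^mH(c_u)\,du\le\int_0^{m^*}H(c_u)\,du.
\]
The last expression is the value of the ladder.

\textsc{Parts 2 and 3.} If an open category has equilibrium standing $a>0$, then a positive share of its members qualify, and each of them has $a\le A(c)$. All members of rung $u$ have $A(c)\le A(c_u)$, and all members of the residual category have $A(c)=0$. This proves part 2.

It also shows that each worker's ladder standing is at least $A(c)$, whereas her standing under full information is at most $A(c)$. Her payoff $\max\{u_0(a),u_1(a)-c\}$ is nondecreasing in $a$, so she weakly prefers the ladder. Finally, a separate category either has standing $0$, or has a positive share of members with $a\le A(c)$. In neither case do almost all of its members gain strictly.
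\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{P:extremes}}]
Write $r_u=r(c_u)$ and $\bar u=\Pr[r(c)>0]$. To show that $m<m^*$, it suffices to show that $m<\bar u$ and $\int_0^mdu/r_u<1$.

\textsc{Part 1.} Qualification under full information is at most $m=\int_0^1r_u\,du$. Outside the excepted case, $r(c)\in(0,1)$ with positive probability, so $0<m<\bar u$. We have
\[
\bar u-\int_0^m\frac{du}{r_u}=\int_0^{\bar u}\bigl(r_u-\mathbf 1\{u\le m\}\bigr)\Bigl(\frac1{r_u}-\frac1{r_m}\Bigr)du\ge0,
\]
because the two factors never have opposite signs. Thus $\int_0^mdu/r_u<1$ unless $\bar u=1$ and $r_u\in\{r_m,1\}$ almost everywhere. That falls within the excepted case.

\textsc{Part 2.} Let $a$ be the equilibrium standing, and suppose that $m=\pi(a)=F(\beta(a))<F(\max\beta)$. Then $a<1$. Every $c<\max\beta$ has $r(c)>0$, so $m<\bar u$. For $u<m$, continuity of $F$ gives $c_u<\beta(a)$. Hence $A(c_u)>a$ and $r_u>m$, so that $\int_0^mdu/r_u<1$.
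\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{P:finite}}]
In an open equilibrium, each category contributes a nonnegative amount to every monotone criterion. So if $m^*<2/n$, any equilibrium under a total ban will do.

Otherwise let $J=\lfloor nm^*\rfloor-1$. For $j=1,\dots,J$, give the $j$th interval of ranks the standing $A(c_{j/n})$ and let its members qualify. Add unqualified workers drawn at random from ranks above $J/n$ until the qualified share is $r(c_{j/n})$. This is feasible because
\[
\sum_{j=1}^J\frac1{n\,r(c_{j/n})}\le\int_{1/n}^{(J+1)/n}\frac{du}{r(c_u)}\le1.
\]
Incentives follow from \eqref{E:A}. Put the remaining workers in one category, which has an equilibrium by Fact 2. With $H(c)=h(A(c),c)$, the criterion is at least
\[
\frac1n\sum_{j=1}^JH(c_{j/n})\ge\int_{1/n}^{(J+1)/n}H(c_u)\,du\ge\int_0^{m^*}H(c_u)\,du-\frac{2\sup|h|}n.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{P:linear}}]
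Let $g$ be as in the proof of Lemma \ref{L:market}, and let $\hat g(o)=\max_{0\le x\le o}g(x)$. Since \eqref{E:odds} is nonincreasing, $\hat g'=(g')^+$ on $(0,\infty)$. This derivative is a nonnegative nonincreasing function divided by $(1+o)^2$. Hence $\hat g$ is concave on $[0,\infty)$.

Take any equilibrium, and put $o=(1-\pi(a))/\pi(a)$ on $\{q=1\}$. By \eqref{E:bayes}, $\E[q(1+o)]\le1$. So $\bar o(c)=\E[o\mid c,q=1]$ is finite for almost every qualified worker. For such a worker, \eqref{E:secret} and Jensen's inequality give
\[
c\le\E[g(o)\mid c,q=1]\le\hat g(\bar o(c)).
\]
Some $x\le\bar o(c)$ therefore has $g(x)\ge c$, which means that $1/r(c)\le1+\bar o(c)$. Taking expectations proves \eqref{E:budget}, and Fact 1 gives $m=\E[q]\le m^*$.

Output is $Bm$ and profit is $(1-\alpha)Bm$. Surplus is at most $\int_0^m(B-c_u)\,du$, whose integrand is nonnegative on $(0,m^*)$. The ladder maximizes all of these.
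\end{proof}

\subsection*{Guarantees}

Let $D$ be the countable set of reputations that correspond to more than one standing. By compactness and continuity,
\begin{equation}\label{E:cont}
\pi(a_n)\to p\notin D\quad\Longrightarrow\quad\beta(a_n)\to b(p).
\end{equation}
In particular, $b$ is continuous and $\Lambda'=b$ outside $D$. The function $\Lambda$ is Lipschitz with constant $L=\max|\beta|$. Theorem \ref{T:guarantee} rests on two lemmas, in which the cost distribution is any distribution on $C$.

\begin{lemma}\label{L:potential}
Every finite policy has an equilibrium in which $(c,q,s)$ is a cohesive plan.
\end{lemma}

\begin{proof}
Discard labels of probability zero. The strategies $\chi(c,t)\in[0,1]$ form a weakly compact convex subset of $L^2$. Because there are finitely many labels, the function
\[
P(\chi)=\E\bigl[\Lambda(\E[\chi\mid s])\bigr]-\E[c\chi]
\]
is weakly continuous.

Suppose first that $\pi$ is strictly increasing, so that $\Lambda$ is continuously differentiable. Let $\chi$ maximize $P$, and put $a(s)=\pi^{-1}(\E[\chi\mid s])$. The first-order condition is
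\begin{equation}\label{E:foc}
\E\bigl[(\beta(a(s))-c)(\chi-\chi')\bigr]\ge0\quad\text{for every strategy }\chi'.
\end{equation}
This says that $\chi$ is a best response, so $(\chi,a)$ is an equilibrium.

In general, apply this argument with $\pi_n(a)=(1-1/n)\pi(a)+a/n$ in place of $\pi$. By \eqref{E:cont} and bounded convergence, the associated $\Lambda_n$ converge uniformly to $\Lambda$. Along a subsequence, the maximizers converge weakly and the finitely many standings converge. The limit maximizes $P$, has accurate reputations, and satisfies \eqref{E:foc}.

Finally, for any revision $d$, the strategy $\chi'=\chi\,d(c,1)+(1-\chi)\,d(c,0)$ satisfies $\Pi(d)=P(\chi')\le P(\chi)=\Pi(q)$.
\end{proof}

Call a revision \textbf{undominated} if, almost surely, it equals $1$ when $c<\min\beta$ and $0$ when $c>\max\beta$. An \textbf{anchor} for $q=1$ is a worker with $c<\min\beta$, and an anchor for $q=0$ is a worker with $c>\max\beta$.

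Given a plan with finitely many labels and positive integers $K$ and $M$, put $N=KM$. The \textbf{queue policy}, together with its population, is defined as follows.
\begin{enumerate}
\item Draw $(c,q,s)$ from the plan.
\item Independently, draw $l\in\{1,\dots,N\}$ with probability proportional to $N+1-l$. Then draw $k$ uniformly from $\{l-M+1,\dots,l\}$.
\item The label is $(s,l)$ and the message is $(q,k)$. If $k\le0$, replace the worker by an anchor for $q$.
\end{enumerate}
The replaced mass is at most $\Pr[l\le M]\le2/K$. From now on $q$ denotes the recommendation, which a worker is free to disobey.

\begin{lemma}\label{L:queue}
Suppose that the revision $q$ is undominated and that, for some $\gamma,\eta>0$,
\begin{equation}\label{E:strict}
\Pi(d)\le\Pi(q)-\gamma\,\E|d-q|+\eta\quad\text{for every undominated }d.
\end{equation}
Fix $K$. For all sufficiently large $M$, the probability of disobedience is at most $3\eta/\gamma$ in every equilibrium of the queue policy.
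\end{lemma}

\begin{proof}
\textsc{Notation.} Let $\lambda_j>0$ be the probability of label $j$ in the plan. Expectations in this proof are taken under the plan. Fix an equilibrium, and let $a_{jl}$ be the standing of label $(j,l)$. For $k\ge1$, let $\chi_k(c,q)$ be the strategy of cohort $k$. For all $k\le0$ put $\chi_k=q$, which is how anchors behave. For $l\le N$ define
\[
d_l=\frac1M\sum_{k=l-M+1}^l\chi_k,\qquad p_{jl}=\E[d_l\mid s=j],\qquad z_l=\E[c\,d_l],\qquad e_l=\E|d_l-q|.
\]
Each $d_l$ is undominated, and $\pi(a_{jl})=p_{jl}$ for $l\ge1$. Since $q\in\{0,1\}$, the quantity $|d-q|$ is affine in $d\in[0,1]$. So $e_l$ is the probability of disobedience given $l$.

\textsc{Copying an earlier cohort.} Fix an integer $i\ge1$. Cohort $k\ge1$ weakly prefers $\chi_k$ to $\chi_{k-i}$, so
\[
\sum_{\substack{1\le l\le N\\ k\le l<k+M}}(N+1-l)\,\E\bigl[(\beta(a_{sl})-c)(\chi_k-\chi_{k-i})\bigr]\ge0.
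\]
For $k\le0$ this holds trivially. Summing over $k$ and dividing by $M$ gives
\begin{equation}\label{E:shift}
\sum_{l=1}^N(N+1-l)\Bigl[\sum_j\lambda_j\beta(a_{jl})(p_{jl}-p_{j,l-i})-(z_l-z_{l-i})\Bigr]\ge0.
\end{equation}

\textsc{Passing to the limit.} Take any sequence of equilibria with $M\to\infty$. Regard $p_{jl}$, $z_l$, and $e_l$ as functions of $\sigma=l/M\in(-\infty,K]$, interpolated linearly. They are constant for $\sigma\le0$. They are uniformly bounded and uniformly Lipschitz, because $|d_l-d_{l-1}|\le1/M$. Along a subsequence they converge uniformly to Lipschitz functions $p_j$, $z$, and $e$.

Along a further subsequence, the bounded step functions $\beta(a_{j,\lceil\sigma M\rceil})$ converge weakly in $L^2[0,K]$ to bounded functions $g_j$. By \eqref{E:cont}, they converge pointwise to $b(p_j(\sigma))$ wherever $p_j(\sigma)\notin D$. Hence $g_j=b(p_j)$ almost everywhere on that set.

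Fix $x>0$, set $i=\lceil xM\rceil$ in \eqref{E:shift}, and divide by $M^2$. Each weakly convergent factor multiplies a uniformly convergent one, so
\[
\int_0^K(K-\sigma)\Bigl[\sum_j\lambda_jg_j(\sigma)\bigl(p_j(\sigma)-p_j(\sigma-x)\bigr)-\bigl(z(\sigma)-z(\sigma-x)\bigr)\Bigr]d\sigma\ge0.
\]
Divide by $x$ and let $x\downarrow0$. Dominated convergence gives
\begin{equation}\label{E:limit}
\int_0^K(K-\sigma)\Bigl[\sum_j\lambda_jg_jp_j'-z'\Bigr]d\sigma\ge0.
\end{equation}

\textsc{Comparing potentials.} The function $V=\sum_j\lambda_j\Lambda(p_j)-z$ is Lipschitz, and the bracket in \eqref{E:limit} equals $V'$ almost everywhere. To see this, consider each $j$ separately. Where $p_j\notin D$, the chain rule gives $(\Lambda\circ p_j)'=g_jp_j'$ almost everywhere. On each of the countably many level sets of $p_j$ with value in $D$, both $p_j$ and $\Lambda\circ p_j$ have derivative zero almost everywhere.

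Integration by parts turns \eqref{E:limit} into
\[
\int_0^K\bigl(V(\sigma)-V(0)\bigr)\,d\sigma\ge0.
\]
Now $V(0)=\Pi(q)$ and $V(\sigma)=\lim\Pi(d_{\lceil\sigma M\rceil})$. So \eqref{E:strict} gives $V(\sigma)-V(0)\le\eta-\gamma e(\sigma)$, and therefore $\int_0^Ke\le K\eta/\gamma$. Along the subsequence, the probability of disobedience converges to
\[
\frac2{K^2}\int_0^K(K-\sigma)e(\sigma)\,d\sigma\le\frac{2\eta}\gamma.
\]
The sequence of equilibria was arbitrary, so the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:guarantee}}]
\textsc{Necessity.} Suppose that $\omega$ can be guaranteed. From the $n$th policy select the equilibrium of Lemma \ref{L:potential}. The conditional distribution $\xi$ of $(c,q)$ given the label is a random element of the compact metric space of probability measures on $C\times\{0,1\}$. Let $R_n$ be its distribution, and pass to a subsequence with $R_n\to R$ weakly. Define a plan by drawing the label $s=\xi$ from $R$ and then drawing $(c,q)$ from $\xi$.

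Write $\xi[\cdot]$ for expectation under $\xi$. For continuous $\psi$, the map $\xi\mapsto\xi[\psi(c,q,\xi[q])]$ is continuous. The limiting plan therefore has profile $\omega$ and cost distribution $F$. For a continuous revision $d$, including $d=q$, the map $\xi\mapsto\Lambda(\xi[d])-\xi[cd]$ is also continuous. So \eqref{E:cohesive} passes to the limit for continuous revisions. These are dense in $L^1$ among all revisions, and $\Pi$ is Lipschitz in $L^1$. Hence the plan is cohesive.

\textsc{Sufficiency.} Let $(c,q,s)$ be cohesive, with potential $\Pi$. The revision $q$ is undominated. Indeed, the slope of $\Lambda$ lies between $\min\beta$ and $\max\beta$, so correcting a positive mass of dominated choices of either kind would raise $\Pi$. Fix a small $\gamma>0$ and put $\delta=\gamma^2$.

\emph{Step 1: finitely many labels.} Partition $C$ into finitely many intervals of length at most $\delta$. Let $I$ record $q$ and the interval containing $c$. Draw $c'$ from the conditional distribution of $c$ given $I$, independently of $(c,s)$ given $I$. Then $(c',q)$ has the same distribution as $(c,q)$, and $|c'-c|\le\delta$.

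The conditional distribution of $I$ given $s$ lies in a finite-dimensional simplex. Partition that simplex into finitely many Borel sets of $\ell^1$-diameter at most $\delta$, and let $s'$ identify the set in which it falls. Every function of $I$ with values in $[0,1]$ then has conditional means given $s$ and given $s'$ that differ by at most $\delta$.

Let $\Pi'$ be the potential of the plan $(c',q,s')$. For a revision $d$ of that plan, let $\bar d=\E[d(c',q)\mid I]$. This is a revision of the original plan. We have $\E[d\mid s']=\E[\bar d\mid s']$ and $|\E[c'd]-\E[c\bar d]|\le\delta$. With $\eta=(1+2L)\delta$, it follows that
\[
\Pi'(d)\le\Pi(\bar d)+(1+L)\delta\le\Pi(q)+(1+L)\delta\le\Pi'(q)+\eta .
\]

\emph{Step 2: breaking ties.} Let $c''=c'-\gamma(2q-1)$, which lies in $C$ for small $\gamma$. Revisions of $(c'',q,s')$ correspond one-to-one with revisions of $(c',q,s')$, and
\[
\E[c''(d-q)]=\E[c'(d-q)]+\gamma\,\E|d-q|.
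\]
So the plan $(c'',q,s')$ satisfies \eqref{E:strict} for all revisions, and $q$ remains undominated.

\emph{Step 3: the queue.} Apply Lemma \ref{L:queue} to this plan with $K\ge1/\gamma$. For large $M$, every equilibrium has a probability of disobedience of at most $3(1+2L)\gamma$. The mean absolute difference between equilibrium reputation and $\Pr[q=1\mid s']$ is at most that probability. In turn, $\Pr[q=1\mid s']$ is within $\delta$ of $\Pr[q=1\mid s]$. Outside a mass of at most $2\gamma$, costs have moved by at most $\gamma+\delta$. As $\gamma\to0$, the cost distributions therefore converge to $F$, and all equilibrium profiles converge to the profile of the original plan.

\textsc{Using only the given population.} Suppose that $F$ has a density $f$ and contains a positive mass of each kind of anchor. Draw all anchors from $F$ conditioned on the appropriate region. Write $f=f^0+f^1$, where $f^q$ is the density of workers with recommendation $q$. Then $c''$ has density
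\[
f_\gamma(x)=f^1(x+\gamma)+f^0(x-\gamma),
\]
which converges to $f$ in $L^1$.

Before Step 3, replace each worker by an anchor for her recommendation with probability $\epsilon(c'')=(1-f(c'')/f_\gamma(c''))^+$. The replaced mass is $\int(f_\gamma-f)^+$, which tends to zero. The retained workers have density at most $f$.

An undominated revision $d$ of this new plan agrees with $q$ on the anchors. Its change in potential and its distance from $q$ therefore equal those of the revision $(1-\epsilon)d+\epsilon q$ of the plan in Step 2. Thus \eqref{E:strict} still holds, $q$ is still undominated, and Step 3 applies.

The total mass of anchors that have been added tends to zero. Hence the cost distribution $G_\gamma$ of the queue satisfies $G_\gamma\le(1+\zeta_\gamma)F$ as measures, for some $\zeta_\gamma\to0$. Run the queue on the subpopulation $G_\gamma/(1+\zeta_\gamma)$, and give all other workers one separate label and message. Every equilibrium of this policy restricts to an equilibrium of the queue, and the other workers have vanishing mass.
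\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{P:threshold}}]
\textsc{Part 1.} Apply \eqref{E:cohesive} with $d=0$. This gives $\E[cq]\le\E[\Lambda(\E[q\mid s])]\le c^\dagger\E[q]$.

\textsc{Part 2.} Let $m^\circ=\min\{m^*,\Pr[c<c^\dagger]\}$. Build the rungs $u<m^\circ$ as in the ladder, drawing their unqualified members from ranks above $m^\circ$. Put any remaining workers in one category, and give it the cohesive equilibrium supplied by Lemma \ref{L:potential}. Potential is additive across labels, so it is enough to check that no revision raises it on a rung.

Fix $u<m^\circ$ and write $r=r(c_u)$. By quasiconcavity, $\{a:\beta(a)\ge c_u\}$ is an interval $[a^-,A(c_u)]$. The function $\Lambda(p)-c_up$ is nonincreasing on $[0,\pi(a^-)]$, nondecreasing on $[\pi(a^-),r]$, and nonincreasing on $[r,1]$. Its maximum is positive because $c_u<c^\dagger$, so it is attained at $r$.

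Every member of the rung satisfies $(c-c_u)(d-q)\ge0$ for any revision $d$. With $p=\E[d\mid s=u]$, we obtain
\[
\Lambda(p)-\Lambda(r)\le c_u(p-r)\le\E[c(d-q)\mid s=u].
\]
The plan is therefore cohesive, and Theorem \ref{T:guarantee} applies. If $m^\circ=m^*$, any remaining workers have $A(c)=0$. Their equilibrium standing is then $0$, and the plan is the ladder.

\textsc{Part 3.} Choose $x$ strictly between $\beta(0)$ and the bottom of the support of $F$. Choose $a_1>0$ with $\beta<x$ on $[0,a_1]$. If $F_n\to F$, then $F_n(x)\to0$.

Consider any finite open policy for $F_n$. By Fact 2, each category whose cost distribution $G$ has $G(x)<\pi(a_1)$ has an equilibrium in which only workers with $c\le x$ qualify. By Markov's inequality, the other categories have total mass at most $F_n(x)/\pi(a_1)$. Some equilibrium thus has qualification rate at most $F_n(x)\bigl(1+1/\pi(a_1)\bigr)$, which tends to zero.
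\end{proof}

\end{document}
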